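\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pM}{p_{\max}}
\newcommand{\pn}{p_{\min}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Channel Spread That Guarantees Global Optimality of Whittle's Index Policy for the Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central entity schedules $M=\alpha N$ of $N$ users over unreliable channels in order to minimize their average age. Maatouk, Kriouile, Assaad and Ephremides proved that Whittle's index policy is asymptotically optimal under a recurrence assumption, which was later removed for two classes of users under a condition on $\alpha$. We remove it for any number of classes, under either of two explicit conditions on $\alpha$ and the success probabilities, and we bound the optimality gap per user by $O(N^{-1/2})$. Under the first condition the bound is uniform in the number of classes, so each user may have a different channel. In particular, when the cap on the age is large, the recurrence assumption holds whenever the spread $\pM/\pn-1$ of the success probabilities is at most $\frac1{13}\min(\pM,1-\pM)\frac{\alpha}{1-\alpha}$. For fixed rational $\pM$ close to one, the order $\alpha/(1-\alpha)$ is the best possible: for every rational $\alpha$ we construct a network with a spread of at most this order in which the assumption fails and the fluid limit has a suboptimal periodic orbit.
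\end{abstract}

\section{Introduction}
Monitoring and control applications are only as good as their latest measurements. The Age of Information (\textbf{AoI}) \cite{kaul}, which is the time elapsed since the newest delivered update was generated, has become the usual measure of this freshness. When many devices share a few unreliable channels, keeping the age low is a scheduling problem.

In its basic form, the problem has $N$ users, of whom $M=\alpha N$ may transmit in each slot, and each user has its own probability of success. Kadota \emph{et al.} \cite{kadota} showed that serving the oldest user is optimal in symmetric networks, and proposed Whittle's index policy \cite{whittle} for asymmetric ones. The general theory of this policy gives asymptotic optimality if a certain fluid limit has a global attractor \cite{weber,verloop}, and an exponential rate if this attractor is uniform and non-singular \cite{gast}. Other policies avoid the attractor condition \cite{hong}, even for fully heterogeneous arms \cite{zhang}, but those results do not apply to Whittle's policy.

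For the AoI problem with $K$ classes and a capped age, Maatouk, Kriouile, Assaad and Ephremides \cite{maatouk} proved that Whittle's policy is asymptotically optimal when started near the optimal state. Following \cite{ouyang}, they extended this to all initial states under a recurrence assumption, which they tested numerically. The work closest to ours is that of Kriouile, Assaad and Maatouk \cite{kriouile}. They dispensed with the assumption for $K=2$ and the uncapped age, under a condition on $\alpha$ which makes the indices of the two classes alternate. Their proof uses the fact that the service received by one class determines that of the other. We know of no published result that removes the assumption for three or more classes at a fixed $\alpha$.

This paper places no limit on the number of classes, and asks instead how different the channels may be. Its contributions are as follows.
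\begin{itemize}
\item First, we prove that Whittle's policy is within $O(N^{-1/2})$ of the optimal age per user, from every initial state, if the indices alternate up to an explicit age and $\pM-\pn$ satisfies an explicit inequality (Theorem~\ref{th:main}). The constant does not depend on the number of classes, which may equal $N$. For the uncapped age with $\pM\le1/6$ and $\alpha\le1/2$, alternation alone suffices.
\item Next, we obtain the same rate for any fixed number of classes, without alternation, when the channels are numerous enough (Theorem~\ref{th:budget}). For the capped age, both theorems also prove the recurrence assumption.
\item Finally, for fixed rational $\pM$ close to one and large caps, we show that the largest spread $\pM/\pn-1$ which guarantees the recurrence assumption has exact order $\alpha/(1-\alpha)$, over the whole range of $\alpha$ (Theorem~\ref{th:orbit} and Corollary~\ref{cor}).
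\end{itemize}
The proof of Theorem~\ref{th:main} uses no fluid limit. It is a small-gain argument in the sense of Zames \cite{zames}, applied directly to the $N$-user system. One step uses a rearrangement inequality from the theory of feedback systems with a monotone nonlinearity \cite{willems,zamesfalb}.

Section II describes the model, and Section III recalls the relaxation and the index. Section IV contains the optimality theorems, Section V determines the critical spread, and Section VI concludes. All proofs are in the appendices.

\section{System Model}
\subsection{Network and age metric}
We use the model of \cite{maatouk}. Class $k\in\{1,\dots,K\}$ has $\gamma_kN$ users, and $M=\alpha N$ with $0<\alpha<1$. These numbers are integers, and $K=N$ is allowed. A transmission in class $k$ succeeds with probability $p_k$, independently of everything else, where
\[
1>\pM=p_1\ge\dots\ge p_K=\pn>0 .
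\]
Users are labeled class by class, starting with class 1. We write
\begin{equation}\label{eq:param}
q_k=1-p_k,\qquad \varepsilon=\pM-\pn,\qquad \lambda=\frac{\alpha}{1-\alpha},\qquad m=\Big\lfloor\frac1{\lambda\pn}\Big\rfloor+2 .
\end{equation}
The \emph{spread} of the network is $\pM/\pn-1$.

Ages are capped at $L$, where $2\le L\le\infty$. A user of age $i$ moves to age 1 after a successful transmission, and otherwise to age $i'=\min(i+1,L)$. The case $L=\infty$ is the standard age.

\subsection{Problem formulation}
Let $Z^k_i(t)$ be the fraction of all users that belong to class $k$ and have age $i$ at time $t$. Let $v(z)=\sum_{k,i}iz^k_i$ be the mean age in state $z$. The cost per user of a causal policy is
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\,v(Z(t)).
\]
We denote by $C^{OP,N}$ its infimum over the policies that schedule at most $M$ users in each slot.

\section{Lagrangian Relaxation and Whittle's Index}
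\subsection{The index policy}
With $q=1-p$ and $q^\infty=0$, the index of a user with success probability $p$ and age $i$ is \cite{maatouk,kadota}
\begin{equation}\label{eq:index}
W_p(i)=\frac{p\,i(i-1)}2+i-iq^{L-i}=\sum_{j=0}^{i-1}(1+jp)(1-q^{L-1-j}).
\end{equation}
It is nondecreasing in $p$. It is strictly increasing in $i$, except that $W_p(L)=W_p(L-1)$.

Whittle's policy schedules the $M$ users of largest index. We break ties in favor of the smaller label, and hence of the better channel. The rule used within a class does not affect the law of $Z$. We denote the cost of this policy by $C^{WI,N}$.

A \emph{level} is a pair $(k,i)$, where the ages $L-1$ and $L$ count as one level. The policy ranks the levels in a total order. A \emph{cut} is a family of scheduling probabilities $f_k(i)$ which equal $1$ above some level, $\theta\in(0,1]$ at that level, and $0$ below it. In every slot Whittle's policy serves the levels according to a cut, and any two cuts are pointwise comparable.

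\subsection{Relaxed problem}
The relaxed problem imposes the limit of $M$ transmissions only on average. Its value per user, $C^{RP}$, satisfies $C^{RP}\le C^{OP,N}\le C^{WI,N}$. It is solved in \cite{maatouk}. We restate the solution, together with an identity that measures the cost of departing from it.

\begin{proposition}\label{pr:relax}
There is a unique cut $f^*$ under which the stationary fractions $a_k^*$ of users that belong to class $k$ and are scheduled add up to $\alpha$. Let $z^*$ be the corresponding stationary state and $W^*$ the index of the cut level. Then $v(z^*)=C^{RP}$. Moreover, there are numbers $V_k(i)$ with $0\le p_kV_k(i)\le W^*+i+1/p_k$ such that, under Whittle's policy,
\begin{equation}\label{eq:loss}
v(Z(t))=C^{RP}+R(t)+V(Z(t))-\E[V(Z(t+1))\mid Z(t)] .
\end{equation}
Here $V(z)=\sum_{k,i} z_i^kV_k(i)$, and $NR(t)$ is the sum of the losses $|p_kV_k(i')-W^*|$ of the \emph{misplaced} users: those who are idle with an index above $W^*$, or scheduled with an index below $W^*$. Each of these losses is positive.
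\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:relax}.\end{IEEEproof}

For finite $L$ and fixed classes, the global theorem of \cite{maatouk} states that $C^{WI,N}\to C^{RP}$ under the following assumption.

\begin{assumption}[Recurrence \cite{maatouk}]\label{as}
For every $\rho>0$, the expected time that $Z(t)$ needs to come within distance $\rho$ of $z^*$ under Whittle's policy is bounded, uniformly over all initial states and all sufficiently large $N$.
\end{assumption}

\section{Global Optimality}
\subsection{System state}
From now on, Whittle's policy is in force. Let $a_k(t)$ be the fraction of all users that belong to class $k$ and are scheduled at time $t$. Put
\[
\delta_k(t)=a_k(t)-a_k^*,\qquad y_r(t)=\sum_{k\le r}\delta_k(t),\qquad G^k_i(t)=\sum_{j\ge i}Z^k_j(t).
\]
Thus $y_r$ is the excess service of the $r$ best classes, and $y_K=0$. Let $G^{*k}_i$ be the value of $G^k_i$ at $z^*$. We write $x^\pm=\max(\pm x,0)$.

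\begin{lemma}\label{le:state}
(a) For $t\ge i$ there is a random variable $\zeta\ge0$ with $\E\zeta^2\le i^2/N$ such that
\[
-\zeta-p_k\sum_{j=1}^{i-1}\delta_k(t-j)^+\le G^k_i(t)-G^{*k}_i\le\zeta+p_k\sum_{j=1}^{i-1}\delta_k(t-j)^- .
\]
(b) The quantity $\limsup_t\E\,v(Z(t))^2$ is bounded in terms of $\alpha$, $\pn$ and $L$ only.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:state}.\end{IEEEproof}

Fix a horizon $T$. For a random sequence $x(t)$, extended by zero to negative times, put
\[
\|x\|^2=\frac1T\sum_{t=0}^{T-1}\E\,x(t)^2,\qquad\text{and let}\qquad \iota=N^{-1/2}+T^{-1/2}.
\]

\subsection{A feedback equation}
Suppose that $L\ge m+2$ and that the indices alternate up to age $m$:
\begin{equation}\label{C1}
W_{\pM}(i)<W_{\pn}(i+1),\qquad 1\le i\le m. \tag{C1}
\end{equation}
Then the users of age at most $m$ rank below all other users, and they are ranked among themselves by age and then by label. This yields a closed equation for each $y_r$, up to an error which is proportional to $\varepsilon$ apart from noise. Let $n+1$ be the age of the cut level of $f^*$, and put
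\[
Y_r(t)=\max_{j\in\{n,n+1\}}\Big|\sum_{i=1}^jy_r(t-i)\Big| .
\]

\begin{proposition}\label{pr:feedback}
Under \eqref{C1} we have $n\le m-2$. For each $r$,
\begin{equation}\label{eq:feedback}
y_r(t)+p_r\sum_{j=1}^ny_r(t-j)+\psi_r\big(y_r(t-n-1)\big)=E_r(t),
\end{equation}
where $\psi_r$ is nondecreasing and $p_r$-Lipschitz, $\psi_r(0)=0$, and
\[
\|E_r\|\le\varepsilon\max_k\|Y_k\|+C\iota .
\]
The constant $C$ depends only on $\alpha$ and $\pn$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:feedback}.\end{IEEEproof}

The key estimate is that the gain of the nonlinear equation \eqref{eq:feedback} grows only linearly with the delay $n$.

\begin{lemma}\label{le:gain}
Let $0<p<1$ and $q=1-p$. Let $\psi$ be nondecreasing and $p$-Lipschitz, with $\psi(0)=0$. Suppose that $|y|\le1$ and that $y$, $p$, $\psi$, $E$ satisfy \eqref{eq:feedback}. Then, with $Y$ defined from $y$ as above,
\[
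\max(\|y\|,\|Y\|)\le\frac{n+2+pn}{q}\,\|E\|+CT^{-1/2},
\]
where $C$ depends only on upper bounds for $n$ and $1/q$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:gain}.\end{IEEEproof}

\subsection{Global optimality results}
\begin{theorem}[Similar channels]\label{th:main}
Let $m+2\le L\le\infty$. Suppose that \eqref{C1} holds and that
\begin{equation}\label{C2}
(1+\pM)\,m\,\varepsilon<1-\pM. \tag{C2}
\end{equation}
There is a constant $C$, depending only on $\alpha$, $\pn$, $\pM$ and $L$, such that the following hold for every $N$, every division of the users into classes, and every initial state.
\begin{enumerate}
\item[(i)] $C^{RP}\le C^{OP,N}\le C^{WI,N}\le C^{RP}+CN^{-1/2}$.
\item[(ii)] If $L<\infty$, then for every $T$,
\[
\Big|\frac1T\sum_{t=0}^{T-1}\E\,v(Z(t))-C^{RP}\Big|\le C\big(N^{-1/2}+T^{-1/2}\big).
\]
\item[(iii)] If $L<\infty$ and the classes are fixed, then Assumption~\ref{as} holds.
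\end{enumerate}
Both \eqref{C1} and \eqref{C2} hold if $L\ge2m+2$ and $4m\varepsilon\le\min(\pn,1-\pM)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

\begin{remark}
For $L=\infty$, condition \eqref{C1} reads $\varepsilon\,i(i-1)/2<1+i\pn$ for $i\le m$. For example, at $\alpha=1/2$ the theorem covers every choice of success probabilities in $[0.2,0.28]$.

Still for $L=\infty$, suppose that $\pM\le1/6$ and $\alpha\le1/2$. Then $m\ge8$, and \eqref{C1} gives $m\varepsilon<2(1+m/6)/(m-1)\le2/3$, which implies \eqref{C2}. In general \eqref{C2} is an additional restriction, so Theorem~\ref{th:main} does not contain every two-class case of \cite{kriouile}.
\end{remark}

When the channels are numerous, the spread may be large and the indices need not alternate. Let $\omega_k(j)=\sup_if^*_k(i)-f^*_k(j)$, which is nonzero for finitely many $j$, and put
\[
\kappa=\sum_{1\le j<L}\ \max_k\,p_k\,\omega_k(j).
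\]

\begin{theorem}[Numerous channels]\label{th:budget}
Fix the classes and $2\le L\le\infty$. If $\kappa<1$, then (i)--(iii) hold, with a constant $C$ that depends on the network but not on $N$, $T$ or the initial state. If $(m-1)\pM<1$, then $\kappa<1$ for $L=\infty$ and for all sufficiently large finite $L$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:budget}.\end{IEEEproof}

\section{The Critical Spread}
We now show that, for reliable channels, the dependence on $\alpha$ in these results cannot be improved. For finite $L$, the fluid limit is the iteration of the map $\Phi(z)=\E[Z(t+1)\mid Z(t)=z]$. This map is continuous and piecewise affine, does not depend on $N$, and fixes $z^*$. Fluid cycles are known for general restless bandits \cite{weber,gast}. The cycle below arises in the present model, with a prescribed bound on the spread.

\begin{theorem}\label{th:orbit}
There is $p^\circ<1$ with the following property. For every rational $p\in(p^\circ,1)$ there is a constant $C_p$ such that, for every rational $\alpha\in(0,1)$, some network with $18$ classes, $\pM=p$ and spread at most $C_p\,\alpha/(1-\alpha)$ satisfies the following for all sufficiently large finite $L$.

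The fluid limit has an orbit $z(t)=z(t+14)$ which avoids $z^*$, and Assumption~\ref{as} fails. Moreover, if $Z(0)=z(0)$ and $N$ runs through the multiples of a suitable integer, then
\[
\lim_{T\to\infty}\lim_{N\to\infty}\frac1T\sum_{t=0}^{T-1}\E\,v(Z(t))>C^{RP}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:orbit}.\end{IEEEproof}

For rational $\alpha$, define the \emph{critical spread} $\sigma(p,\alpha)$ as the supremum of the numbers $s$ with this property: every network with finitely many classes, $\pM=p$ and spread at most $s$ satisfies Assumption~\ref{as} for all sufficiently large finite $L$.

\begin{corollary}\label{cor}
For every $p\in(0,1)$ and every rational $\alpha\in(0,1)$,
\[
\sigma(p,\alpha)\ge\frac{\min(p,1-p)}{13}\cdot\frac{\alpha}{1-\alpha}.
\]
If $p\in(p^\circ,1)$ is rational, then also $\sigma(p,\alpha)\le C_p\,\alpha/(1-\alpha)$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{ap:cor}.\end{IEEEproof}

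\section{Conclusion}
Under either of two explicit conditions, Whittle's policy is asymptotically age-optimal from every initial state and for any number of classes, with a gap of order at most $N^{-1/2}$. For reliable channels and large caps, these conditions capture the critical spread up to a factor that does not depend on $\alpha$.

Two questions are not settled here. Our upper bound on the critical spread requires $\pM$ to be close to one. Also, Theorem~\ref{th:orbit} lets $N$ grow before $T$, so it does not decide whether $C^{WI,N}\to C^{RP}$ in those networks.

\appendices
\section{Proof of Proposition \ref{pr:relax}}\label{ap:relax}
Consider a user who is scheduled with probability $\theta$ at age $i$, always above that age, and never below it. Its stationary scheduling frequency is $1/(1+p(i-\theta))$ if $i<L-1$. At the top level $i=L-1$, it is $\theta/(1+\theta p(L-2))$. As the cut rises, the total scheduled fraction therefore decreases continuously and strictly from $1$ to $0$, which gives $f^*$. We shall also use the following fact:
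\begin{equation}\label{eq:freq}
\text{a user who is idle at all ages up to $\tau$ has scheduling frequency at most }\frac1{1+p\tau}.
\end{equation}
Indeed, each success takes $1/p$ transmissions on average and is followed by at least $\tau$ idle slots.

Fix a class and drop its index. The function $\mu(i)=i+q(1-q^{L-i})/p$ is strictly increasing and satisfies $\mu(i)=pi+q\mu(i')$. Let $h$ be the least age with $W(h)\ge W^*$, and define $g$ by
\[
W^*=(1+p(h-1))\,g-\tfrac12ph(h-1)-\mu(h).
\]
By \eqref{eq:index}, the right side equals $W(h-1)$ at $g=\mu(h)$, where $W(0)=0$, and it equals $W(h)$ at $g=\mu(h+1)$. Hence $\mu(h)<g\le\mu(h+1)$, with equality exactly when $W^*=W(h)$. Put
\[
V(i)=\sum_{j=1}^{i-1}(g-j)\quad(i\le h),\qquad pV(i)=W^*+\mu(i)-g\quad(i\ge h).
\]
The two formulas agree at $h$ by the choice of $g$. If $h$ does not exist, take $g=L$ and use the first formula for all $i$; then $pV(L)=W(L-1)<W^*$.

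In both cases $V$ is increasing, $V(1)=0$, the stated bound on $V$ holds, and $pV(i')-W^*$ has the sign of $W(i)-W^*$. Substitution gives
\[
g+V(i)=i+\min\{V(i'),\;W^*+qV(i')\}.
\]
The two terms correspond to idling and to transmitting, and their difference is $pV(i')-W^*$.

Averaging over the users gives \eqref{eq:loss} with the constant $\sum_k\gamma_kg_k-\alpha W^*$ in place of $C^{RP}$. For a general policy, the right side has the extra term $W^*(\alpha-\sum_ka_k(t))$. Summing over $t$ shows that this constant is a lower bound for the relaxed problem. For $L=\infty$ we use here that a policy of finite cost has $\liminf_T\E V(Z(T))/T=0$. The cut $f^*$ misplaces nobody, so it attains the bound.

\section{Proof of Lemma \ref{le:state}}\label{ap:state}
(a) Within a class, older users are served first. Hence, for $i<L$,
\[
G^k_{i+1}(t+1)=\max\{q_kG^k_i(t),\;G^k_i(t)-p_ka_k(t)\}+\text{noise},\qquad G^k_1(t)=\gamma_k .
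\]
The noise is a centered binomial variable divided by $N$, so its second moment is at most $1/N$. The numbers $G^{*k}_i$ obey the same recursion with $a^*_k$ and no noise. The maximum is nondecreasing and $1$-Lipschitz in $G$, and it is nonincreasing and $p_k$-Lipschitz in $a$. The claim follows by induction on $i$.

(b) Only $L=\infty$ needs a proof. In that case $\pn i^2/2\le W_{p_k}(i)\le i^2$. So the squared age of any scheduled user is at least $\pn/2$ times that of any idle user. Let $B(t)$ be the mean squared age of all users. The mean squared age of the scheduled users is then at least $\pn B(t)/2$, and
\[
\E[B(t+1)\mid Z(t)]\le B(t)+2\sqrt{B(t)}+1-\tfrac12\alpha\pn^2B(t)\le\big(1-\tfrac14\alpha\pn^2\big)B(t)+C .
\]
Since $v(Z(t))^2\le B(t)$, the claim follows.

\section{Proof of Proposition \ref{pr:feedback}}\label{ap:feedback}
By \eqref{eq:param}, $(m-1)\pn>1/\lambda$. If $n\ge m-1$, then by \eqref{C1} the cut $f^*$ idles every class at all ages up to $m-1$. Then \eqref{eq:freq} gives $\sum_ka^*_k<\alpha$, which is false. Hence $n\le m-2$.

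\emph{Step 1: the idle users.} For $t\ge m$, let $\mathcal G_t$ be the event that the slots $t-m,\dots,t-1$ contain at least $N-M$ successes. These slots contain $mM$ transmissions, and $mM\pn>N-M+M\pn$. The Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:good}
\Pr(\mathcal G_t^c)\le\exp(-2M\pn^2/m).
\end{equation}
List these successes with the most recent slot first, and by decreasing label within a slot. By \eqref{C1}, the users who appear in the list are the lowest ranked users at time $t$, in the order of their first entries.

We claim that on $\mathcal G_t$ the first $N-M$ entries belong to distinct users. Suppose that two consecutive successes of one user, in slots $s_1<s_2$, are both among them. At time $s_2$ this user had age $s_2-s_1\le m$. Everyone ranked below it at that time had succeeded strictly between $s_1$ and $s_2$, or in slot $s_1$ with a larger label. All such successes precede its entry for slot $s_1$, so there were fewer than $N-M$ such users. The user was therefore idle at time $s_2$, a contradiction.

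Consequently, \emph{on $\mathcal G_t$ the idle users at time $t$ are exactly the first $N-M$ entries of the list.}

\emph{Step 2: two-sided bounds.} Fix $r$. Call an entry \emph{strong} if its class is at most $r$, and \emph{weak} otherwise. Let $NX_r(t)$ be the number of successes in slot $t$ among the classes up to $r$. Let $NI$ be the number of idle users of these classes at time $t$. Put
\[
U_j=\sum_{i=1}^jX_r(t-i),\qquad \widetilde U_j=1-\alpha-\sum_{i=1}^j(X_K-X_r)(t-i).
\]
On $\mathcal G_t$ we have
\begin{equation}\label{eq:sandwich}
\max_{j\in\{n,n+1\}}\min(U_j,\widetilde U_j)\le I\le\max(U_n,\widetilde U_{n+1}).
\end{equation}
For the lower bound, either the first $N-M$ entries include all entries of the last $j$ slots, and then $I\ge U_j$, or they are contained in those slots, and then $I\ge\widetilde U_j$. For the upper bound, either they include no strong entry from slot $t-n-1$ or earlier, and then $I\le U_n$, or they include all weak entries of the last $n+1$ slots, and then $I\le\widetilde U_{n+1}$.

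Define $U^*_j$ and $\widetilde U^*_j$ in the same way from the constants $X^*_r=\sum_{k\le r}p_ka_k^*$. In the state $z^*$, class $k$ has mass $p_ka^*_k$ at each age up to $n+1$. The ages up to $n$ are idle, and age $n+1$ is served in the order of the classes. Thus $nX^*_K\le1-\alpha\le(n+1)X_K^*$. The stationary value $I^*$ of $I$ equals $U_n^*$ if $r$ is smaller than the class of the cut level, and $\widetilde U^*_{n+1}$ otherwise. In both cases,
\begin{equation}\label{eq:star}
U^*_n\le\widetilde U^*_n,\qquad\widetilde U^*_{n+1}\le U^*_{n+1},\qquad I^*=\max(U^*_n,\widetilde U^*_{n+1}).
\end{equation}

\emph{Step 3: summation by parts.} Put $d_k=p_k-p_{k+1}\ge0$, so that $\sum_{k<K}d_k=\varepsilon$. Put $\xi_r=X_r-\sum_{k\le r}p_ka_k$, so that $\E\xi_r(t)^2\le1/N$. Since $y_K=0$,
\begin{align}
X_r-X_r^*&=p_ry_r+\sum_{k<r}d_ky_k+\xi_r,\label{eq:abel}\\
(X_K-X_r)-(X^*_K-X^*_r)&=-p_ry_r+\sum_{r\le k<K}d_ky_k+\xi_K-\xi_r.\notag
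\end{align}
Let $P_j=p_r\sum_{i=1}^jy_r(t-i)$. For $j\in\{n,n+1\}$, both $U_j-U_j^*$ and $\widetilde U_j-\widetilde U_j^*$ differ from $P_j$ by at most
\[
e(t)=\sum_{k<K}d_kY_k(t)+\sum_{i=1}^{n+1}\big(|\xi_r(t-i)|+|\xi_K(t-i)|\big).
\]
By \eqref{eq:star}, both ends of \eqref{eq:sandwich} are therefore within $e(t)$ of
\[
\max(U_n^*+P_n,\;\widetilde U^*_{n+1}+P_{n+1})=I^*+P_n+\psi_r\big(y_r(t-n-1)\big),
\]
where $\psi_r(x)=\max(U_n^*,\widetilde U^*_{n+1}+p_rx)-I^*$. This function has the stated properties.

Define $E_r$ by \eqref{eq:feedback}. Since $I=I^*-y_r(t)$, we have shown that $|E_r(t)|\le e(t)$ on $\mathcal G_t$. Off this event, and for $t<m$, we use $|E_r(t)|\le n+2$. The triangle inequality and \eqref{eq:good} complete the proof.

\section{Proof of Lemma \ref{le:gain}}\label{ap:gain}
All sequences below are bounded in terms of $n$. Hence a bounded shift of time changes their averages by $O(1/T)$. Put $u=y-E$, $\Delta u(t)=u(t+1)-u(t)$, and $\varphi(x)=px-\psi(x)$. Both $\varphi$ and $\psi$ are nondecreasing and $p$-Lipschitz. Equation \eqref{eq:feedback} reads
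\begin{equation}\label{eq:u}
u(t)=-p\sum_{j=1}^ny(t-j)-\psi(y(t-n-1)).
\end{equation}
Taking differences gives
\begin{equation}\label{eq:diff}
\Delta u(t)+py(t)=\varphi(y(t-n))+\psi(y(t-n-1)).
\end{equation}

We first apply the rearrangement inequality of \cite{willems,zamesfalb}, whose proof is short. Let $F_1(x)=\int_0^x\psi\,d\varphi$ and $F_2(x)=\int_0^x\varphi\,d\psi$, so that $F_1+F_2=\varphi\psi$. For all $x$ and $\tilde x$,
\[
\varphi(x)\psi(\tilde x)-F_1(x)-F_2(\tilde x)=\int_x^{\tilde x}(\varphi(x)-\varphi(s))\,d\psi(s)\le0 .
\]
So the time average of $\varphi(y(t))\psi(y(t-1))$ is at most that of $\varphi(y(t))\psi(y(t))$, up to $O(1/T)$. Since $\varphi(x)+\psi(x)=px$, squaring \eqref{eq:diff} yields
\[
\|\Delta u+py\|^2\le p^2\|y\|^2+O(1/T).
\]
Expand the left side, and use $y=u+E$ and $2u(t)\Delta u(t)=u(t+1)^2-u(t)^2-\Delta u(t)^2$. This gives $q\|\Delta u\|^2\le2p\|\Delta u\|\,\|E\|+O(1/T)$, and therefore
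\begin{equation}\label{eq:grad}
\|\Delta u\|\le\frac{2p}{q}\|E\|+O(T^{-1/2}).
\end{equation}

Next, rewrite \eqref{eq:u} as
\[
(1+pn)u(t)=p\sum_{j=1}^n\big(u(t)-u(t-j)\big)-p\sum_{j=1}^nE(t-j)-\psi(y(t-n-1)).
\]
From here on we omit terms $O(T^{-1/2})$. We have $\|u-u(\cdot-j)\|\le j\|\Delta u\|$ and $\|\psi(y)\|\le p\|u\|+p\|E\|$. With \eqref{eq:grad}, these give
\[
(q+pn)\|u\|\le\Big(\frac{p^2n(n+1)}q+p(n+1)\Big)\|E\|=\frac{p(n+1)(q+pn)}{q}\|E\| .
\]
Thus $\|u\|\le p(n+1)\|E\|/q$, and $\|y\|\le\|u\|+\|E\|\le(1+pn)\|E\|/q$.

Finally, multiply the two sums defining $Y(t)$ by $p$. By \eqref{eq:u}, the results are $-u(t)-\psi(y(t-n-1))$ and $-u(t)+\varphi(y(t-n-1))$. Hence $\|Y\|\le\|u\|/p+\|y\|\le(n+2+pn)\|E\|/q$.

\section{Proof of Theorem \ref{th:main}}\label{ap:main}
Let $D=\max_r\max(\|y_r\|,\|Y_r\|)$. Proposition~\ref{pr:feedback} and Lemma~\ref{le:gain} give
\[
D\le\frac{(1+\pM)m}{1-\pM}\,\varepsilon D+C\iota .
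\]
By \eqref{C2}, $D\le C\iota$. By \eqref{eq:abel}, also $\|X_r-X_r^*\|\le C\iota$ for every $r$. None of these constants involves $K$ or the $\gamma_k$.

Let $(k^*,n+1)$ be the cut level of $f^*$. With $X_0=0$, put
\[
Q_r(t)=\sum_{i=1}^nX_K(t-i)+(X_K-X_r)(t-n-1).
\]
Consider the list of Appendix~\ref{ap:feedback}. The entries corresponding to levels below the cut level are the first $NQ_{k^*}(t)$. Those corresponding to levels at or below it are the first $NQ_{k^*-1}(t)$. On $\mathcal G_t$, the fraction of misplaced users is therefore at most
\[
\big(Q_{k^*}(t)-(1-\alpha)\big)^++\big(1-\alpha-Q_{k^*-1}(t)\big)^+ .
\]
Both terms vanish when each $X_r$ is replaced by $X^*_r$, so their norms are at most $C\iota$.

On $\mathcal G_t$ every misplaced user has age at most $m$. Since $W^*\le m^2$, the loss of such a user is bounded. Off $\mathcal G_t$ we use $R(t)\le Cv(Z(t))$, together with \eqref{eq:good}, Lemma~\ref{le:state}(b) and the Cauchy--Schwarz inequality. Averaging \eqref{eq:loss} over time now gives (i). For finite $L$, the functions $v$ and $V$ are bounded, and the same computation gives (ii).

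For (iii), we have $\|\delta_k\|\le2D$. So Lemma~\ref{le:state}(a) gives $T^{-1}\sum_{t<T}\E|Z(t)-z^*|\le C'\iota$ from every initial state, where $C'$ may depend on $K$. Choose $T$ and $N_0$ so that $C'\iota\le\rho/2$ for $N\ge N_0$. By Markov's inequality, from any state the process comes within $\rho$ of $z^*$ during the next $T$ slots with probability at least $1/2$. The expected hitting time is thus at most $2T$.

It remains to check the sufficient condition. It clearly implies \eqref{C2}. Let $\beta=\pM/\pn\le1+1/(4m)$. Each of the two factors in a term of \eqref{eq:index} is concave in $p$ and nonnegative at $p=0$. Hence $W_{\pM}(i)\le\beta^2W_{\pn}(i)$.

Let $i\le m$ and $b=L-1-i\ge i+1$. With $q=1-\pn$ we have $(1-q^{b+j})/(1-q^b)\le1+j/b$. Therefore
\[
\frac{W_{\pn}(i)}{W_{\pn}(i+1)-W_{\pn}(i)}\le\sum_{j=1}^i\Big(1+\frac jb\Big)\le\frac{3m}2 .
\]
Since $m\ge2$, we have $(\beta^2-1)\cdot3m/2\le51/64<1$. Condition \eqref{C1} follows.

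\section{Proof of Theorem \ref{th:budget}}\label{ap:budget}
The service that $f^*$ would give to class $k$ at time $t$ is
\[
b_k(t)=\sum_if_k^*(i)Z^k_i(t)=\sum_i\big(f^*_k(i)-f^*_k(i-1)\big)G^k_i(t),\qquad f^*_k(0)=0 .
\]
This is a finite combination with nonnegative coefficients, and its value at $z^*$ is $a_k^*$. By Lemma~\ref{le:state}(a), there is $\zeta(t)\ge0$ with $\|\zeta\|\le C\iota$ such that
\begin{equation}\label{eq:b}
\big(b_k(t)-a^*_k\big)^\pm\le\zeta(t)+p_k\sum_j\omega_k(j)\,\delta_k(t-j)^\mp .
\end{equation}
The first few slots have been absorbed into $\zeta$.

Cuts are comparable. So either $a_k(t)\le b_k(t)$ for all $k$, or $a_k(t)\ge b_k(t)$ for all $k$. Since $\sum_k\delta_k=0$, we may put $A(t)=\sum_k\delta_k(t)^+=\sum_k\delta_k(t)^-$. Sum \eqref{eq:b} over $k$, with the upper signs in the first case and the lower signs in the second. In both cases,
\[
A(t)\le K\zeta(t)+\sum_j\max_k\{p_k\omega_k(j)\}\,A(t-j).
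\]
Hence $(1-\kappa)\|A\|\le C\iota$.

Again because cuts are comparable, the fraction of misplaced users is at most $|\alpha-\sum_kb_k(t)|$. By \eqref{eq:b}, this has norm at most $C\iota$. For finite $L$, statements (i)--(iii) now follow as in Appendix~\ref{ap:main}.

For $L=\infty$, choose $\Lambda$ with $\sum_kG^{*k}_\Lambda\le\alpha/2$. By Lemma~\ref{le:state}(a) and Chebyshev's inequality, the time average of the probability that $\sum_kG_\Lambda^k(t)\ge\alpha$ is at most $C\iota^2$. By Lemma~\ref{le:state}(b) and the Cauchy--Schwarz inequality, this event adds at most $CN^{-1/2}$ to the long-run average of $\E R(t)$. Off this event, some user younger than $\Lambda$ is scheduled. Every idle user then has index, and hence age, at most $\Lambda^2$, so all losses are bounded. This proves (i).

Finally, suppose that $(m-1)\pM<1$. Put $\tau_k=\lfloor1/(\lambda p_k)\rfloor+1\le m-1$. For $L=\infty$,
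\[
W_{p_k}(\tau_k)=\tau_k\Big(1+\frac{p_k(\tau_k-1)}2\Big)\le(m-1)\Big(1+\frac1{2\lambda}\Big)<W_{\pn}(m).
\]
The strict inequality between the two ends persists for large finite $L$. If $W^*\ge W_{\pn}(m)$, then every class $k$ is idle up to age $\tau_k$, and \eqref{eq:freq} gives $\sum_ka_k^*<\alpha$. Thus $W^*<W_{\pn}(m)$. It follows that $\omega_k(j)=0$ for $j\ge m$, and $\kappa\le(m-1)\pM<1$.

\section{Proof of Theorem \ref{th:orbit}}\label{ap:orbit}
We give $17$ classes periodic thresholds, chosen so that the oscillations of their loads cancel exactly. One more class adjusts the total load to $\alpha$.

\emph{Step 1: seventeen maps.} Represent time modulo $14$ by the phases $1,\dots,14$. Define nested sets $H_3\supset\dots\supset H_{14}$ by
\[
H_a=\{a,\dots,14,1\}\quad(3\le a\le5),\qquad H_a=\{a,\dots,14\}\quad(6\le a\le14).
\]
A \emph{type} is a pair $(a,d)$. Its map on the phases is $s\mapsto s+d+\one\{s+d\in H_a\}$. Each type below has exactly one cycle, and we call the phases off this cycle its \emph{holes}.

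Twelve types have the single hole $a$. They are $(14,1)$, and $(a,|H_a|-1)$ for $3\le a\le13$. The claim is clear for $(14,1)$. For the others, translate $a$ to $0$. The map then sends $0$ to $|H_a|$, and acts on $\{1,\dots,13\}$ as the rotation by $|H_a|-1$ modulo the prime $13$.

The remaining five types are in the following table. In each row, the map runs through the holes in the order shown and then enters the cycle at its first entry.
\begin{center}
\begin{tabular}{c|l|l|c}
$(a,d)$&holes&cycle&weight\\\hline
$(4,10)$&4, 1, 12, 9, 6&2, 13, 10, 7, 3, 14, 11, 8, 5&3\\
$(5,9)$&5, 1, 11, 7&2, 12, 8, 3, 13, 9, 4, 14, 10, 6&3\\
$(10,6)$&10, 2, 8&1, 7, 14, 6, 13, 5, 12, 4, 11, 3, 9&2\\
$(12,4)$&12, 2, 6, 10&1, 5, 9, 14, 4, 8, 13, 3, 7, 11&2\\
$(13,3)$&13, 2, 5, 8, 11&1, 4, 7, 10, 14, 3, 6, 9, 12&2
\end{tabular}
\end{center}
The total weights of their holes at the phases $1,\dots,14$ are
\[
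6,\ 6,\ 0,\ 3,\ 5,\ 5,\ 3,\ 4,\ 3,\ 4,\ 5,\ 5,\ 2,\ 0 .
\]
Give each single-hole type the positive weight that raises its phase to $6$. Let $\chi_k$ be the indicator of the holes of type $k$. We have found weights $c_k>0$ with
\begin{equation}\label{eq:cancel}
\sum_kc_k\chi_k\equiv6 .
\end{equation}
The vectors $\chi_k$ span $\mathbb R^{14}$: the single-hole types together with $(5,9)$ and $(10,6)$ already do so.

\emph{Step 2: exact cancellation.} Let $J$ be a positive multiple of $14$. For a type $k=(a,d)$, put $J_k=J+d$. Schedule a user of this type in slot $t$ exactly when its age is at least $J_k+\one\{t\in H_a\}$.

After a success, the phase of the next attempt is given by the map of the type. Attempts then continue until one succeeds. The phases of the successes thus form an irreducible Markov chain, whose stationary law $\pi_k$ depends only on the type and on $p_k$. As $p_k\to1$, every limit point of $\pi_k$ is invariant under the map, and so is uniform on its cycle. If $\nu_k$ is the length of the cycle, this means that $1-\nu_k\pi_k\to\chi_k$.

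By \eqref{eq:cancel} and the spanning property, there is $p^\circ\in(1/2,1)$ with the following property. Whenever all $p_k$ lie in $(p^\circ,1)$, the system $\sum_k\tilde c_k(1-\nu_k\pi_k)\equiv6$ has a positive solution.

In the periodic stationary regime, a user's probability of being scheduled in slot $t$ is proportional to $\pi_k(t)$. Hence some mixture of the $17$ types has a scheduled fraction $\alpha_1$ that is the same in every slot. If the $p_k$ are rational, all the linear systems involved are rational, and the mixture can be taken rational.

\emph{Step 3: choice of the channels.} In this step we use the index for $L=\infty$, and all constants depend only on $p$. Put $w=W_p(J+1)$. For a rational $\eta\in(0,1/20)$ and a type $k=(a,d)$, define
\[
w_k=w-(14-a)\eta,\qquad p_k=\frac{2(w_k-J_k)}{J_k(J_k-1)},\qquad\text{so that}\qquad W_{p_k}(J_k)=w_k .
\]
Since $1\le d\le12$, we have $p(1-C_1/J)\le p_k\le p$ for a constant $C_1$. The type $(14,1)$ has $p_k=p$.

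Take the least positive multiple $J$ of $14$ with $p(1-C_1/J)>p^\circ$ and $p(J-C_1)>1/\lambda$. Then $J=1/(p\lambda)+O(1)$ and $p/p_k-1=O(\lambda)$. Step 2 applies. Since $p_k(J_k-1)>1/\lambda$, \eqref{eq:freq} gives $\alpha_1<\alpha$.

For the last class, put
\[
\hat p=\min\Big\{p,\ \max\Big(\frac1{\lambda w},\frac1{2\lambda^2w}\Big)\Big\}.
\]
Choose a rational $p_0$ with $\hat p/(1+\min(\lambda,1))<p_0<\hat p$, such that $W_{p_0}$ never takes the value $w$. Then fix $\eta$ so small that $W_{p_0}$ takes no value in $[w-11\eta,w]$.

Schedule this class exactly when its index exceeds $w$. Its largest idle age $\tau$ satisfies $\tau<w$ and $p_0\tau^2<2w$. Hence $p_0\tau<1/\lambda$, and its stationary scheduled fraction is $\alpha_0=1/(1+p_0\tau)>\alpha$. A rational mixture of this class with the mixture of Step 2 therefore has scheduled fraction exactly $\alpha$ in every slot.

If $\lambda\le1$, then $2pw\lambda^2=1+O(\lambda)$. If $\lambda\ge1$, then $w=O(1)$. In both cases $p/p_0-1=O(\lambda)$, so the spread is at most $C_p\lambda$.

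\emph{Step 4: the schedule is Whittle's.} The levels $(k,J_k)$ have their indices in $[w-11\eta,w]$. Successive indices of a class differ by at least $1$. So every other level either lies above this interval and is always scheduled, or lies below it and is never scheduled.

The level $(k,J_k)$ is scheduled when $t\notin H_a$. As $a$ grows, the sets $H_a$ shrink and the indices $w_k$ increase. Thus, in every slot, each scheduled level has a strictly larger index than each idle level. By monotonicity in the age, this amounts to finitely many strict inequalities, which persist for all large finite $L$. Since the scheduled mass is $\alpha$, the periodic state $z(t)$ of the mixture satisfies $z(t+1)=\Phi(z(t))$.

The indices of the levels $(k,J_k)$ are not all equal, so one of them differs from $W^*$. That level has positive mass at every phase, because $\pi_k>0$. It is scheduled at some phases and idle at others. Hence $R(t)>0$ at least once per period. Summing the fluid form of \eqref{eq:loss} over a period shows that the average of $v(z(t))$ exceeds $C^{RP}$. In particular, the periodic orbit does not contain the fixed point $z^*$.

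The state $z(0)$ is rational, so it is a state of the $N$-user system for all multiples $N$ of some integer. The map $\Phi$ is continuous, and the one-step noise has variance $O(1/N)$. By induction, $Z(t)\to z(t)$ in probability for each $t$ as $N\to\infty$. This proves the displayed inequality. It also shows that the hitting time of a small ball around $z^*$ tends to infinity in probability, so Assumption~\ref{as} fails.

\section{Proof of Corollary \ref{cor}}\label{ap:cor}
The upper bound is Theorem~\ref{th:orbit}. For the lower bound, let $c=\min(p,1-p)/13$, and suppose that the spread is at most $c\lambda$. This means that $\varepsilon\le c\lambda\pn$.

If $\lambda\pn>1$, then $m=2$ and Theorem~\ref{th:budget} applies. Otherwise $m\le3/(\lambda\pn)$ and $\varepsilon\le c$. Hence $\pn\ge12p/13$, and
\[
4m\varepsilon\le12c\le\min(\pn,1-\pM).
\]
Theorem~\ref{th:main} then applies for all $L\ge2m+2$.

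\end{document}
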